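# On the rigidity of domains of pseudoconvexity bounded by a level set

Claude

*Autonomous unpublished manuscript*

**Abstract**

If $f$ is the ratio of a quadratic function and an affine function $\ell$ of $n$ variables, its bordered Hessian determinant, weighted by $\ell^{n+1}$, depends only on the value of $f$. We prove a converse for arbitrary $C^3$ functions of $n\ge3$ variables. Suppose that a convex domain of pseudoconvexity lies below a level $\alpha$ and is bounded, in the half-space $\ell>0$, by that level set. If the weighted determinant is comparable to $\alpha-f$, the domain is an elliptic cone intersected with the half-space. If it is also a $C^1$ function of $f$, then $f$ is an increasing transform of a quadratic fractional function on the domain. For $C^4$ functions, and domains whose closure has an extreme point in the half-space, the rate $(\alpha-f)^m$ with $1<m<n/3+1$ occurs exactly in dimensions $4,5,7,8,13,14,25,26$. The converse fails for $n=2$.

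**KeyWords** Generalized convexity, quadratic fractional functions, bordered Hessian, affine normal flow.

**2020 Mathematics Subject Classification** 26B25, 90C32, 35J96, 53A15.

## 1 Introduction

Since the work of Arrow and Enthoven [2], generalized convexity has been tested by the signs of bordered Hessian determinants. The test must be passed at every point, and the region where it holds is known explicitly for few functions.

The basic examples are the quadratic functions, treated by Martos [14] and Ferland [8], and the ratios of a quadratic function and an affine function $\ell$, treated by Cambini, Crouzeix and Martein [4]. Cambini and Martein [6] found the maximal domains of these ratios by observing that the test at $x$ involves only the number $f(x)$. If $B(f)$ denotes the bordered Hessian determinant with its sign changed, their observation takes the form

$$\ell^{\,n+1}B(f)=\varphi(f), \tag{1.1}$$

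where $\varphi$ has degree at most two. Pseudoconvexity is then lost on level sets, and these are elliptic cones. We ask whether any other function behaves in this way.

Equation (1.1) is of Monge–Ampère type. For $\ell=x_n$, $\varphi(t)=t^2$ and $f=u(x_1,\dots,x_{n-1})/x_n$, it becomes $\det\nabla^2u=1$. The entire convex solutions of the latter are quadratic, by the theorem of Jörgens, Calabi and Pogorelov [11, 3, 16]; see [12] for recent weighted versions.

For $\ell=1$, equation (1.1) says that the level sets move by the affine normal flow studied by Andrews [1]. The closest rigidity theorem is due to Loftin and Tsui [13]: the ancient solutions of this flow are ellipsoids and paraboloids. It does not apply to our question, since the flow leaves the boundary of the domain at a finite time. Homogeneous solutions are studied by Fox [9]. We assume neither homogeneity nor an algebraic form for $f$.

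Section 2 defines the order at which pseudoconvexity is lost on a level set. Section 3 shows that, for $C^3$ functions and $n\ge3$, order one forces the domain to be an elliptic cone, and that (1.1) then determines the function up to an increasing transformation. Section 4 determines all possible orders below $n/3+1$, for $C^4$ functions and domains with an extreme point in the half-space. Section 5 gives a counterexample in the plane. Domains lying above their bounding level are not considered.

## 2 Domains of pseudoconvexity bounded by a level set

Let $\ell(x)=d^Tx+d_0$ and $D=\{x\in\mathbb R^n:\ell(x)>0\}$. The case $\ell\equiv1$, $D=\mathbb R^n$ is allowed. Set

$$B(f)=-\det\begin{pmatrix}\nabla^2f&\nabla f\\ \nabla f^T&0\end{pmatrix}=\nabla f^T\operatorname{adj}(\nabla^2f)\,\nabla f .$$

At a noncritical point, the *tangent Hessian* is the restriction of $\nabla^2f$ to $\nabla f^\perp$. The number $B(f)$ is $|\nabla f|^2$ times its determinant, so it vanishes exactly when the Gauss curvature of the level set does. A noncritical point is called *strict* if the tangent Hessian is positive definite. The letter $c$ denotes positive constants, which may change from line to line.

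We use three standard facts.

a) The tangent Hessians of a pseudoconvex function are positive semidefinite. A function is pseudoconvex on every open convex set of strict points (see [5]).

b) We have $B(\Phi\circ f)=\Phi'(f)^{n+1}B(f)$, and $B(f\circ L)=(\det L)^2B(f)\circ L$ for a linear map $L$. At a zero of $F$ we have $B(hF)=h^{n+1}B(F)$.

c) If $v-u$ has a local minimum at a strict point of $u$, then $B(v)\ge B(u)$ there. Indeed, the gradients agree and $\nabla^2v-\nabla^2u$ is positive semidefinite.

Consider first $g=(\frac12x^TQx+q^Tx+q_0)/\ell$. Applying b) to $F=\ell\,(g-t)$ at a point where $g=t$ gives

$$\ell^{\,n+1}B(g)=\psi(g),\qquad \psi(t)=-\det\begin{pmatrix}Q&q-td\\ (q-td)^T&2(q_0-td_0)\end{pmatrix}. \tag{2.1}$$

For nonsingular $Q$, the polynomial $\psi$ is $\det Q$ times the trinomial (2.9) of [6].

We call $Q$ *Lorentzian* if it is nonsingular and has exactly one negative eigenvalue. An *elliptic cone* is one of the two components $\Lambda$ of $\{v:v^TQv<0\}$ for such a matrix. For $x^*\in D$, put

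$$g(x)=\frac{(x-x^*)^TQ(x-x^*)}{2\ell(x)},\qquad\text{so that}\qquad \psi(t)=\det Q\,\big(d^TQ^{-1}d\;t^2+2\ell(x^*)\,t\big). \tag{2.2}$$

Then $0$ is a simple root of $\psi$, and $\psi>0$ on a maximal interval $(b,0)$, with $b\ge-\infty$. The points where $b<g<0$ are strict. Indeed, the tangent Hessian is a restriction of $Q/\ell$, so it has at most one negative eigenvalue, and its determinant is positive.

The following definition retains only the qualitative features of this example.

**Definition 2.1** Let $f\in C^3(D)$ and let $m\ge1$ be real. Let $C\subsetneq D$ be nonempty, open and convex, and put $\Gamma=D\cap\partial C$. We call $C$ a *level domain of order $m$* if there are $\beta<\alpha$ and $c_1,c_2>0$ such that, with $\Omega=\{x\in C:f(x)>\beta\}$:

i) $f<\alpha$ on $C$ and $f=\alpha$ on $\Gamma$;

ii) $f$ is pseudoconvex near each point of $\Omega$;

iii) $c_1(\alpha-f)^m\le\ell^{\,n+1}B(f)\le c_2(\alpha-f)^m$ on $\Omega$.

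All points of $\Omega$ are then strict, and $B(f)=0$ on $\Gamma$. For the function (2.2), $D\cap(x^*+\Lambda)$ is a level domain of order one.

Condition i) has the following consequence:

$$\text{a connected subset of } \{x\in D: f(x)<\alpha\} \text{ which meets } C \text{ lies in } C. \tag{2.3}$$

In particular, near a noncritical point of $\Gamma$, the sets $C$ and $\Gamma$ coincide with $\{f<\alpha\}$ and $\{f=\alpha\}$.

We now normalize the scale of $f$, allowing $\beta=-\infty$. Let $\varphi$ be a positive $C^1$ function on $(\beta,\alpha)$, with $\varphi^{-1/(n+1)}$ integrable at $\alpha$. Assume that the points of $\Omega$ are strict and that $\ell^{\,n+1}B(f)\ge\varphi(f)$ on $\Omega$. For $m<n+1$ one may take $\varphi(t)=c_1(\alpha-t)^m$. Define

$$T(t)=\int_t^\alpha\varphi(s)^{-1/(n+1)}ds,\qquad T_*=T(\beta),\qquad \tau=T(\max\{f,\beta\}). \tag{2.4}$$

The function $\tau:C\cup\Gamma\to[0,\infty]$ is continuous and vanishes exactly on $\Gamma$. Moreover, $\Omega=\{0<\tau<T_*\}$. Every point of $\Omega$ is strict for $-\tau$, and by b)

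$$\ell^{\,n+1}B(-\tau)\ge1\quad\text{on }\Omega, \tag{2.5}$$

with equality if (1.1) holds.

The next estimate uses ellipsoids as barriers, as in [1, 13].

**Theorem 2.1** *Let $\tau$ be given by (2.4). If $A$ is positive definite and $E=\{y:(y-x)^TA(y-x)\le1\}\subset C$, then*

$$\tau(x)\ge\min\Big\{T_*,\ \frac1{4\ell(x)(\det A)^{1/(n+1)}}\Big\}.$$

*Proof* Otherwise, choose $L$ strictly between $\tau(x)$ and the right-hand side. Put $v(y)=L\big((y-x)^TA(y-x)-1\big)$. The function $v+\tau$ is negative at $x$ and positive on $\partial E$, so it has a negative minimum at an interior point $y$. There $\tau<L<T_*$, whence $y\in\Omega$.

Since $E\subset D$ is symmetric about $x$, we have $\ell(y)<2\ell(x)$. By c) and (2.5),

$$(2\ell(x))^{-(n+1)}\le B(v)(y)\le(2L)^{n+1}\det A .$$

This contradicts the choice of $L$. □

The estimate prevents $f$ from being too flat on $\Gamma$.

**Theorem 2.2** *Let $C$ be a level domain of order $m<n/3+1$. Let $x^*\in\Gamma$ be a critical point and put $H=\nabla^2f(x^*)$. Then $H$ has exactly one negative eigenvalue, and the cone*

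$$K=\{r(x-x^*):r>0,\ x\in C\}$$

*is a component of $\{v:v^THv<0\}$. If $m=1$, then $H$ is Lorentzian.*

*Proof* Let $v\in K$. For small $r>0$, the point $x^*+rv$ lies in $\Omega$ and is the centre of a ball of radius $cr$ contained in $C$. Theorem 2.1, with $\varphi(t)=c_1(\alpha-t)^m$, gives

$$\alpha-f(x^*+rv)\ge c\,r^{2n/(n+1-m)} .$$

The exponent is less than $3$, so Taylor's formula yields $v^THv<0$. On the other hand, $H$ is a limit of matrices which are positive definite on a hyperplane. Hence it has exactly one negative eigenvalue.

Thus $K$ lies in a component $K'$ of $\{v^THv<0\}$, and $K'$ is convex. If $v\in K$ and $v'\in K'$, then $f<\alpha$ on the segment $x^*+r[v,v']$ for small $r$. By (2.3), $v'\in K$.

Finally, for $v\in K$,

$$B(f)(x^*+rv)=r^2\det H\;v^THv+o(r^2).$$

If $m=1$, the left-hand side is at least $cr^2$. Therefore $\det H\ne0$. □

## 3 Domains of order one

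The boundary $\Gamma$ has zero Gauss curvature at its noncritical points. Hypersurfaces of this kind are ruled where their Gauss map has constant rank (see [10]). We show that, for order one, every ruling must end at a critical point.

**Theorem 3.1** *Let $n\ge3$ and let $C$ be a level domain of order one. Every noncritical point of $\Gamma$ lies on an open segment or half-line in $\Gamma$, called its ruling, such that:*

*i) its points are noncritical, and its direction spans the kernel of the tangent Hessian at each of them;*

*ii) one end is a critical point in $\Gamma$, and the other end is on $\partial D$ or at infinity.*

*Proof* Choose orthonormal coordinates $(y,s,z)\in\mathbb R^{n-2}\times\mathbb R\times\mathbb R$ centred at the point, with the gradient along the positive $z$-axis. Let $G$ be the matrix of $\nabla^2f$ on the vectors $e_i-(f_i/f_z)e_z$, where $i$ runs over the coordinates $y,s$. Then $B(f)=f_z^2\det G$.

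The lower bound in Definition 2.1 gives, on $\Gamma$ near the origin,

$$\partial_zB(f)\le-c_1f_z\,\ell^{-(n+1)}<0. \tag{3.1}$$

So $\det G$ vanishes on $\Gamma$ with nonzero derivative, and $G$ is positive semidefinite of rank $n-2$ there. We take its kernel at the origin as the $s$-axis.

*Construction of the ruling.* Locally $\Gamma$ is a graph $z=h(y,s)$, with $\det\nabla^2h=0$ and $h_{yy}$ invertible. Put $p=h_y$ and $h^*(p,s)=p^Ty-h$. Then

$$h^*_p=y,\qquad h^*_s=-h_s,\qquad h^*_{pp}=h_{yy}^{-1},\qquad h^*_{ss}=-\frac{\det\nabla^2h}{\det h_{yy}}=0 .$$

Hence, for fixed $p$, the gradient of $h$ is constant, while $y$ and $h_{yy}^{-1}$ are affine in $s$. Since $h_{ys}=0$ at the origin, the curve $p=0$ is a piece of the $s$-axis.

Let $I$ be the largest open interval of this axis, containing the origin, which lies in $\Gamma$ and on which $\nabla f=(0,0,U(s))$ with $U>0$. On $I$ we have

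$$f_{ys}=0,\qquad f_{ss}=0,\qquad f_{zs}=U' . \tag{3.2}$$

The local argument applies at every point of $I$. Therefore $Uf_{yy}^{-1}=-h_{yy}^{-1}$ is positive definite and affine on $I$. Its determinant $\Delta(s)$ is a polynomial of degree at most $n-2$, positive on $I$. The same argument would extend $I$ through any noncritical end in $D$, so every end in $D$ is critical.

At a critical end, (3.2) gives $\det\nabla^2f=-U'^2\det f_{yy}$. This is nonzero by Theorem 2.2, so $Uf_{yy}^{-1}$ tends to zero there. Since $n\ge3$, this matrix is nonzero on $I$. Being affine, it cannot vanish at both ends. It remains to show that at least one end is critical.

*A differential inequality.* Put $w=1/U$. On $I$ the last row and column of $G$ vanish, and

$$G_{ss}=f_{ss}-\frac{2f_sf_{sz}}{f_z}+\frac{f_s^2f_{zz}}{f_z^2},\qquad \partial_zG_{ss}=U''-\frac{2U'^2}{U}=-U^2w''.$$

Hence $\partial_zB(f)=-U^{n+2}w''/\Delta$, and (3.1) becomes

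$$w''\ge c_1\,\Delta\,(w/\ell)^{n+1}\quad\text{on } I. \tag{3.3}$$

We need the following fact, of Keller–Osserman type: if $W>0$ and $W''\ge c(W/t)^{n+1}$ for all large $t$, then $W/t\to0$.

To see this, note that $W/t$ has a limit in $[0,\infty]$ by convexity. If the limit is positive, then $W''\ge c$ and $W\ge ct^2$ for large $t$. It follows that $W''\ge cW^{(n+1)/2}\ge cW^2$. Multiplying by $W'>0$ and integrating gives $W'\ge cW^{3/2}$ for large $t$. Thus $W$ blows up in finite time, a contradiction.

At an infinite end of $I$ we have $\Delta\ge c$ and $\ell=O(|s|)$. So (3.3) gives $w=o(|s|)$.

At an end on $\partial D$, take the parameter so that $s\downarrow0$ there. Then $\Delta\ge cs^{n-2}$ and $\ell=O(s)$. The function $W(t)=t\,w(1/t)$ therefore satisfies $W''\ge c(W/t)^{n+1}$, and $w\to0$ at this end.

Suppose that neither end is critical. Then $I$ is a line, or a half-line starting on $\partial D$. On a line, a convex function which is $o(|s|)$ is constant, contrary to (3.3). On a half-line, $w(0+)=0$ makes $w/s$ positive and nondecreasing, contrary to $w=o(s)$. □

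This determines the shape of the domain, without any differential equation for $f$.

**Theorem 3.2** *Let $n\ge3$ and let $C$ be a level domain of order one of $f\in C^3(D)$. Then*

$$C=D\cap(x^*+\Lambda),$$

*where $x^*\in D$ is a critical point of $f$, the matrix $\nabla^2f(x^*)$ is Lorentzian, and $\Lambda$ is one of its elliptic cones.*

*Proof* By Theorem 3.1, $\Gamma$ contains a critical point, which we take as the origin. By Theorem 2.2, its Hessian $H$ is Lorentzian and $C$ lies in an elliptic cone $\Lambda$ of $H$.

Let $V\subset D$ be a small ball about $0$, containing no other critical point. If $e$ is the direction of the ruling at $x\in\Gamma\cap V\setminus\{0\}$, then $\nabla^2f(x)e$ is parallel to $\nabla f(x)$. Hence $e$ is parallel to

$$\nabla^2f(x)^{-1}\nabla f(x)=x+o(|x|).$$

In particular, $e$ is never orthogonal to $x$ when $V$ is small.

Now consider the point of the closure of this ruling which is nearest to $0$. It lies in $V$. If it were not $0$, it would be an interior point of the ruling, orthogonal to its direction. So the ruling ends at $0$. Consequently $f(tx)=\alpha$ for $0\le t\le1$, and $x^THx=0$.

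Thus the connected set $\Lambda\cap V$ misses $\Gamma$ and meets $C$. It follows that $C\cap V=\Lambda\cap V$. Every ray of $\partial\Lambda$ therefore begins as a ruling, and by Theorem 3.1 it stays in $\Gamma$ as long as it stays in $D$.

Since $n\ge3$, there is a vector $e$ with $d^Te=0$ and $e^THe>0$. The line through a point of $D\cap\Lambda$ in the direction $e$ stays in $D$ and meets $\partial\Lambda$ on both sides of the point. By convexity, $D\cap\Lambda\subset\operatorname{cl}C$. As $D\cap\Lambda$ is open, it lies in $C$. □

**Remark 3.1** The upper bound in Definition 2.1 was used only to obtain $B(f)=0$ on $\Gamma$. By (3.1), $B(f)$ changes sign across $\Gamma\setminus\{x^*\}$. Hence, if $f$ is pseudoconvex on $C$, then $C$ is a maximal open convex domain of pseudoconvexity.

To determine the function, we need a comparison principle with no assumption on $\partial D$ or at infinity.

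**Theorem 3.3** *For $i=1,2$, let $C_i=D\cap(x_i+\Lambda_i)$ be a level domain of a function $f_i$, where $x_i\in D$ and $\Lambda_i$ is an elliptic cone. Let $\tau_i$ and $T_*^i$ be given by (2.4), with equality in (2.5). If $x_1\in C_2$ and $\operatorname{cl}\Lambda_1\setminus\{0\}\subset\Lambda_2$, then*

$$\tau_2\ge\min\{\tau_1,T_*^2\}\quad\text{on } C_1 .$$

*Proof* Let $X=C_1\cup\Gamma_1$. The distance of $x\in X$ from the boundary of $x_2+\Lambda_2$ is at least $c(1+|x|)$. So $C_2$ contains an ellipsoid centred at $x$ with $n-1$ semiaxes $c(1+|x|)$ orthogonal to $d$, and one semiaxis $c\,\ell(x)$. Theorem 2.1 gives

$$\tau_2(x)\ge\min\Big\{T_*^2,\ c\Big(\frac{(1+|x|)^2}{\ell(x)}\Big)^{\frac{n-1}{n+1}}\Big\}.$$

Therefore $\{x\in X:\tau_2(x)\le t\}$ is compact for every $t<T_*^2$.

Fix $0<t<\min\{T_*^1,T_*^2\}$. Take a smooth function $\theta$ with $\theta(0)=0$ and $0\le\theta'<1$, constant on $[t,\infty]$. Suppose that $\tau_2-\theta(\tau_1)$ is negative somewhere on $X$. By compactness it attains its minimum, at a point $x\in C_1$ with $\tau_2(x)<t$. Thus $x\in\Omega_2$.

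If $\tau_1(x)>t$, then $x$ is a local minimum of $\tau_2$, although $\nabla\tau_2(x)\ne0$. So $\tau_1(x)\le t$ and $x\in\Omega_1$. By b) and c), at $x$ we have

$$\theta'(\tau_1)^{n+1}=\ell^{\,n+1}B(-\theta(\tau_1))\ge\ell^{\,n+1}B(-\tau_2)=1,$$

a contradiction. Hence $\tau_2\ge\theta(\tau_1)$ on $X$. Let $\theta$ tend to $\min\{\cdot,t\}$, and then let $t$ increase to $\min\{T_*^1,T_*^2\}$. □

We can now prove the converse of (2.1).

**Theorem 3.4** *Let $n\ge3$ and let $C$ be a level domain of order one of $f\in C^3(D)$, at the level $\alpha$. Let $-\infty\le\beta<\alpha$ and let $\varphi$ be a positive $C^1$ function on $(\beta,\alpha)$. Assume that, on $\Omega=\{x\in C:f(x)>\beta\}$, the function $f$ is locally pseudoconvex and*

$$\ell^{\,n+1}B(f)=\varphi(f).$$

*Then there are a quadratic fractional function $g$ of the form (2.2), a value $\gamma\in[-\infty,0)$ and a strictly increasing function $\Phi$ such that*

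$$\Omega=\{x\in C:g(x)>\gamma\},\qquad f=\Phi\circ g\ \text{ on }\Omega .$$

*Proof* Let $x^*,\Lambda$ be as in Theorem 3.2, and define $g,\psi,b$ by (2.2) with $Q=\nabla^2f(x^*)$. Since the order is one, $\varphi(t)$ is comparable to $\alpha-t$ near $\alpha$, so (2.4) defines $T,T_*,\tau$. Let $S,S_*,\sigma$ be the corresponding objects for $g$ and $\psi$ on $(b,0)$.

Fix $v\in\Lambda$. For small $\varepsilon$ of either sign, replace $Q$ by $Q+\varepsilon I$ and $x^*$ by $x^*+\varepsilon v$. Denote the resulting objects by $\psi_\varepsilon,S_*^\varepsilon,\sigma_\varepsilon$. The new cone is strictly smaller for $\varepsilon>0$ and strictly larger for $\varepsilon<0$. At a fixed point of $C$, Theorem 3.3 gives, for small $|\varepsilon|$,

$$\tau\ge\min\{\sigma_\varepsilon,T_*\}\quad(\varepsilon>0),\qquad \sigma_\varepsilon\ge\min\{\tau,S_*^\varepsilon\}\quad(\varepsilon<0).$$

On each interval $[t_0,0]$ with $t_0>b$, the function $\psi_\varepsilon(t)/t$ converges uniformly to the nonvanishing function $\psi(t)/t$. Hence $\min\{S_*^\varepsilon,S_*\}\to S_*$, and $\min\{\sigma_\varepsilon,S_*\}\to\sigma$ pointwise. With $t_*=\min\{T_*,S_*\}$ we obtain

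$$\min\{\tau,t_*\}=\min\{\sigma,t_*\}\quad\text{on } C. \tag{3.4}$$

We claim that $T_*\le S_*$. Otherwise $S_*$ is finite, and so is $b$, because $\deg\psi\le2$. Along each ray of $C$ from $x^*$, the function $g$ has negative derivative and decreases from $0$ to $-\infty$. Thus $C\cap\{g=b\}$ is a nonempty smooth hypersurface. By (3.4) and continuity, $\tau=S_*<T_*$ on it. It therefore lies in a level set of $f$ in $\Omega$, and has nonzero Gauss curvature. This contradicts $\psi(b)=0$.

So $\tau=\min\{\sigma,T_*\}$. Take $\gamma\in[b,0)$ with $S(\gamma)=T_*$, and put $\Phi=T^{-1}\circ S$. □

**Corollary 3.1** *Let $n\ge3$ and $\kappa>0$. Suppose that $f\in C^3(\mathbb R^n)$ is pseudoconvex on a convex component $C\ne\mathbb R^n$ of $\{f<0\}$, and that $B(f)=-\kappa f$ on $C$. Then $f$ agrees on $C$ with a quadratic polynomial. If $f$ is real analytic, it is that polynomial.*

*Proof* Apply Theorem 3.4 with $\ell=1$ and $\beta=-\infty$. Both $T$ and $S$ are multiples of $(-t)^{n/(n+1)}$, so $\Phi$ is linear. □

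**Remark 3.2** Differentiability on $\Gamma$ cannot be replaced by continuity. By the theorem of Cheng and Yau ([7]; see also [13]), every open convex cone containing no line is foliated by homothetic hyperbolic affine spheres. Take the function, homogeneous of degree two, which equals $-1$ on one leaf. It is pseudoconvex, satisfies $B(f)=-\kappa f$ in the cone, and tends to zero on the boundary.

The next example shows that (1.1) and pseudoconvexity on all of $D$ do not suffice either.

**Example 3.1** Let $\ell=x_3$ and $f=(x_1^2+x_2^2)(1+x_3^{-2})$. The positive level sets are surfaces of revolution, with radius proportional to the strictly concave function $a(x_3)=x_3/\sqrt{1+x_3^2}$. They are not quadrics. The sublevel sets are convex and all critical points are global minima, so $f$ is pseudoconvex on $D$. Moreover,

$$B(f)=-16f^2a''/a^5=48f^2/x_3^4 .$$

## 4 On the existence of domains of higher order

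We next consider faster vanishing of $B(f)$, which corresponds to multiple roots of $\varphi$ in (1.1). We need the Hurwitz–Radon theorem (see [17]):

*Let $\delta$ be an odd multiple of $2^{4i+j}$, with $0\le j\le3$. A bilinear map $F:\mathbb R^p\times\mathbb R^\delta\to\mathbb R^\delta$ satisfying $|F(y,v)|=|y||v|$ exists if and only if $p\le8i+2^j$.*

In particular, $p\le\delta$, and $p\ge\delta-1$ forces $\delta\in\{1,2,4,8\}$. The relation between anticommuting matrices and determinantal representations of powers of a quadratic, used in Step 4 below, is known; see [15].

**Theorem 4.1** *Let $n\ge3$ and $f\in C^4(D)$. Let $C$ be a level domain of order $m$, where $1<m<n/3+1$. If $d\ne0$, assume that $\operatorname{cl}C$ has an extreme point in $D$. Then*

$$m\in\{2,3,5,9\}\qquad\text{and}\qquad n\in\{3m-2,\ 3m-1\}.$$

*Proof* The set $C$ contains no line. Otherwise, each of its points would be the centre of inscribed ellipsoids of arbitrarily large volume, and Theorem 2.1 would give $\Omega=\emptyset$. So an extreme point $x_0\in D$ exists also when $d=0$.

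*Step 1: choice of a boundary point.* Take a small closed ball $V\subset D$ about $x_0$. The point $x_0$ is not in the convex hull of $\operatorname{cl}C\cap\partial V$. Hence some large ball contains this set but not $x_0$. A point of $\operatorname{cl}C\cap V$ farthest from the centre of the large ball lies in $\Gamma\cap\operatorname{int}V$. Take it as the origin. For some linear function $\lambda$,

$$|x|^2\le\lambda(x)\quad\text{for all } x\in C \text{ near } 0. \tag{4.1}$$

The origin is critical. Otherwise $\Gamma$ would have nonzero Gauss curvature there, whereas $B(f)=0$ on $\Gamma$.

By Theorem 2.2, we can choose linear coordinates $x=(y,z)\in\mathbb R^\rho\times\mathbb R^k$, with $y=(y_0,y')$, in which the quadratic part of $f$ and the cone $K$ are

$$q(y)=\tfrac12(|y'|^2-y_0^2),\qquad K=\Lambda\times\mathbb R^k,\qquad \Lambda=\{y_0>|y'|\}.$$

After rescaling $\lambda$, inequality (4.1) still holds. Since $\lambda\ge0$ on $K$ and $\lambda\ne0$, it depends only on $y$ and is positive on $\Lambda$.

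*Step 2: the cubic part $p_3(z)$ of $f(0,z)$ vanishes.* Suppose that $p_3(z)<0$, and fix $y\in\Lambda$. Uniformly for bounded $(\eta,\zeta)$,

$$\varepsilon^{-6}\big(f(\varepsilon^3\eta,\varepsilon^2\zeta)-\alpha\big)\to q(\eta)+p_3(\zeta)\qquad(\varepsilon\downarrow0).$$

The limit is negative on the polygonal path from $(y,0)$ to $(y,z)$ to $(0,z)$. Since $(\varepsilon^3y,0)\in C$ for small $\varepsilon$, property (2.3) gives $(0,\varepsilon^2z)\in C$. This contradicts (4.1). As $p_3$ is odd, it vanishes identically.

*Step 3: the order is $1+k/2$.* Put $f_\varepsilon(y,z)=\varepsilon^{-4}\big(f(\varepsilon^2y,\varepsilon z)-\alpha\big)$. By Step 2, these functions converge in $C^2$ on bounded sets to

$$P(y,z)=q(y)+\tfrac12z^TM(y)z+p_4(z),$$

where $M(y)$ is symmetric and linear in $y$, and $p_4$ is a quartic form.

Let $C_0$ be the component of $\{P<0\}$ containing $\Lambda\times\{0\}$. Applying (2.3) along a path, we see that $(\varepsilon^2y,\varepsilon z)\in\Omega$ for each $(y,z)\in C_0$ and all sufficiently small $\varepsilon$. By b) and Definition 2.1,

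$$B(f_\varepsilon)\asymp\varepsilon^{4m-2k-4}(-f_\varepsilon)^m \tag{4.2}$$

at such a point. Here $\asymp$ denotes two-sided bounds with constants independent of the point and of $\varepsilon$.

We show that $B(P)\ne0$ somewhere in $C_0$. By the convexity of $C$ and by (4.1), the closed convex hull $K_0$ of $C_0$ satisfies

$$K_0\subset\{P\le0\}\cap\{|z|^2\le\lambda(y)\}.$$

A line in $K_0$ must therefore have direction $(v,0)$, with $\lambda(v)=0$. This implies $q(v)\ge0$. The parallel lines through $\Lambda\times\{0\}$ also lie in $K_0$, so $q(y+tv)\le0$ for all $y\in\Lambda$ and $t\in\mathbb R$. Hence $q(v)=0$ and $\nabla q(y)^Tv=0$ on $\Lambda$, which gives $v=0$.

Thus $K_0$ contains no line, and some linear function $\mu$ has compact sublevel sets on $K_0$. The set $Z=C_0\cap\{P=-1\}$ is nonempty and closed. It is a smooth hypersurface, because $2y^TP_y+z^TP_z=4P$.

Choose $x_1\in Z$ and $t>\mu(x_1)$, and a ball containing $Z\cap\{\mu=t\}$ but not $x_1$. A point of $Z\cap\{\mu\le t\}$ farthest from its centre has $\mu<t$. Near that point, $Z$ lies inside a tangent sphere. Therefore $B(P)\ne0$ there.

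Passing to the limit in (4.2) now gives

$$k=2\delta,\quad\text{where }\delta=m-1,\qquad\text{and}\qquad B(P)\asymp(-P)^m\ \text{ on } C_0 .$$

*Step 4: the possible dimensions.* The inequality $m<n/3+1$ means $\delta<\rho$. In particular $\rho\ge2$, since $n=\rho+2\delta\ge3$.

For $y\in\Lambda$, the tangent Hessian of $P$ at $(y,0)$ is positive semidefinite, as a limit of those of $f_\varepsilon$. The $z$-directions are tangent, so $M(y)$ is positive semidefinite. Also,

$$B(P)(y,0)=(y_0^2-|y'|^2)\det M(y).$$

Hence $M(y)$ is positive definite on $\Lambda$. After a linear change of $z$, we may write $M(y)=y_0I+J(y')$, and then

$$\det\big(y_0I+J(y')\big)\asymp(y_0^2-|y'|^2)^\delta\quad\text{on }\Lambda .$$

Fix a unit vector $y'$ and let $y_0\downarrow1$. We find that $-1$ is an eigenvalue of $J(y')$ of multiplicity $\delta$, so $\delta$ is an integer. Replacing $y'$ by $-y'$ gives the same multiplicity for $+1$. Since $k=2\delta$, it follows that $J(y')^2=|y'|^2I$ for every $y'$.

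Fix a unit vector $e$. For $y''\perp e$, the matrix $J(y'')$ anticommutes with $J(e)$, so it exchanges the two $\delta$-dimensional eigenspaces of $J(e)$. Thus $(y'',v)\mapsto J(y'')v$ is a map as in the Hurwitz–Radon theorem, with $p=\rho-2\ge\delta-1$.

We conclude that $\delta\in\{1,2,4,8\}$ and $\rho\in\{\delta+1,\delta+2\}$. Since $m=\delta+1$ and $n=\rho+2\delta$, this is the assertion. □

All eight pairs $(n,m)$ occur, and they occur for solutions of (1.1). The domains are among Vinberg's homogeneous convex domains [18].

**Example 4.1** Let $\delta\in\{1,2,4,8\}$. Let $L_\xi$ be left multiplication by $\xi$ in the real numbers, complex numbers, quaternions or octonions, respectively. The matrices

$$J(t,\xi)=\begin{pmatrix}tI&L_\xi^T\\ L_\xi&-tI\end{pmatrix}$$

are symmetric and traceless, and $J(t,\xi)^2=(t^2+|\xi|^2)I$.

Take $\rho\in\{\delta+1,\delta+2\}$, and let $J_1,\dots,J_{\rho-1}$ be the values of $J$ on orthonormal vectors. On $\mathbb R^\rho\times\mathbb R^{2\delta}$, with $\ell=1$, set

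$$u_0=y_0-\tfrac12|z|^2,\qquad u_i=y_i-\tfrac12z^TJ_iz,\qquad f=\tfrac12(|u'|^2-u_0^2),$$

where $u'=(u_1,\dots,u_{\rho-1})$. The set $C=\{u_0>|u'|\}$ is convex, because $u_0-\theta^Tu'$ is concave for every unit vector $\theta$.

The Jacobian of $(y,z)\mapsto(u,z)$ has determinant one. In the corresponding frame, the gradient of $f$ is $(-u_0,u',0)$ and its Hessian is

$$\operatorname{diag}(-1,1,\dots,1)\oplus\Big(u_0I-\sum_{i\ge1} u_iJ_i\Big).$$

Hence all points of $C$ are strict, and $B(f)=(-2f)^{\delta+1}$. So $C$ is a level domain of order $\delta+1$.

Combining Theorems 3.2, 3.4 and 4.1 gives the following statement on the whole space.

**Corollary 4.1** *Let $n\ge3$, with $n\notin\{4,5,7,8,13,14,25,26\}$. Let $f\in C^4(\mathbb R^n)$ be pseudoconvex on a convex component $C\ne\mathbb R^n$ of $\{f<\alpha\}$. Suppose that $B(f)=\varphi(f)>0$ on $C$, where $\varphi$ is smooth and has at $\alpha$ a root of multiplicity less than $n/3+1$. Then the root is simple, $C$ is a translate of an elliptic cone, and $f$ is on $C$ an increasing transform of a quadratic polynomial.*

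**Remark 4.1** The inequality $m<n/3+1$ must be strict. The function $f=-x_1x_2x_3$ satisfies $B(f)=3f^2$ and is pseudoconvex on the positive orthant.

The extreme point in Theorem 4.1 is also needed. Let $\ell=x_n$ and $f=(x_1^2+\dots+x_{n-1}^2-x_n^2)/x_n$. Then (2.1) gives $\psi(t)=2^{n-1}t^2$, so $D\cap\{f<0\}$ has order two in every dimension. Its vertex lies on $\partial D$.

We do not classify the domains in the eight exceptional dimensions, or those of order at least $n/3+1$.

## 5 The two-dimensional case

In Theorem 3.1, the transverse curvatures prevent a ruling from having two critical ends. In the plane there are no transverse curvatures. The next example shows that Theorems 3.2 and 3.4 then fail, even for functions analytic on $\mathbb R^2$.

**Example 5.1** Let $a$ be the lemniscate sine, defined by

$$a''=-2a^3,\qquad a(0)=0,\qquad a'(0)=1 .$$

It is real analytic and periodic, and satisfies $a'^2=1-a^4$. Let $\omega$ be its first positive zero. For $f(x_1,x_2)=-x_2\,a(x_1)$ and $\ell=1$, we have

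$$B(f)=x_2\,a\,(2a'^2-aa'')=2x_2\,a=-2f\quad\text{on }\mathbb R^2 .$$

The half-strip $C=\{0<x_1<\omega,\ x_2>0\}$ is a component of $\{f<0\}$. Since $n=2$ and $B(f)>0$ on $C$, all its points are strict. Thus $f$ is pseudoconvex on $C$, which is a level domain of order one and is not a cone.

The quadratic function $-x_1x_2$ satisfies the same equation $B(f)=-2f$, and has the positive quadrant as a level domain.
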